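# Optimal Error Exponents and Decision Times for One-Shot Sequential Decision Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents tests two simple hypotheses. Each agent sends at most one message, at a time of its choice, to a fusion center that must reach a decision. We determine, to first order as the error probabilities vanish, all achievable combinations of the two error probabilities and the two expected group decision times. We assume independent agents with i.i.d. observations and finite Kullback–Leibler divergences, and no feedback or shared randomness. The stopping rules, messages and fusion rule are otherwise arbitrary.

Two explicit families of one-bit rules attain the whole region. When $N\ge2$, each agent has equal divergences in the two directions, and the requirements are the same under both hypotheses, the best protocol performs like a centralized test deprived of exactly its weakest agent. If the agents are also identical and must use the same policy, the group is worth exactly $\lceil N/2\rceil$ agents instead of $N-1$. For odd $N$, a majority vote of sequential probability ratio tests is then first-order optimal. These two values hold uniformly in the group size.

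## I. Introduction

### A. Problem setup

In sequential decision aggregation, each member of a group collects evidence privately and reports once. A fusion center watches the reports arrive and decides for the group, possibly before everyone has reported. Dandach, Carli and Bullo [1] analyzed this architecture for identical agents and the $q$ out of $N$ counting rules. They asked which of two such rules, the fastest and the majority, decides sooner at a given group accuracy. In their computations the majority rule won when the required accuracy was high.

Behind this comparison lies a design problem. How quickly can such a group decide when both the individual policies and the fusion rule may be chosen freely? How much does it lose against a test that sees all the data? We answer both questions to first order in the high-accuracy limit.

The difficulty comes from the finality of a report. An agent that speaks early helps the group stop early, but cannot help afterwards if the reports conflict. Moreover, the time of a report and the absence of a report both carry information, so a lower bound must cover much more than voting rules.

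### B. Literature review

Teams of sensors that each stop once were studied by Teneketzis and Ho [2] and by Veeravalli, Başar and Poor [3]. Nayyar and Teneketzis [4], [5] let the sensors communicate their final decisions. They emphasized that silence is a signal and showed that two-threshold policies can be suboptimal. These works describe the structure of optimal policies. To our knowledge, the optimal first-order performance has not been determined.

With repeated communication, decentralization costs nothing to first order; see Mei [6] and Fellouris and Moustakides [7]. The work closest to ours in its performance criterion is that of Li, Mo and Hao [8] on Byzantine sensors. In their voting rule a sensor may report the crossing of each of two thresholds, and hence may speak twice. Without an attacker, the unanimous version of that rule matches the centralized test. One message per sensor is known to be asymptotically sufficient in some other problems, such as detecting the first of several changes [9] or a signal in one of several channels [10].

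For two hypotheses and a fixed sample size, Tsitsiklis [11] proved that identical sensors can use identical rules without loss of error exponent as $N\to\infty$. Karamched et al. [12] found benefits of unequal thresholds in a different model, where agents observe one another's decisions.

We borrow several standard ideas. Our error bound for quorum rules is essentially the computation in [8]. Giving different agents data from different hypotheses resembles the flip attack of that paper. Rarely used second stages appear in almost-fixed-length testing [13], and tilted distributions are the classical tool for fixed-sample error exponents [14].

### C. Contributions

All results concern the model of Section II and are first-order asymptotic.

First, we find the exact region of error exponents and expected decision times for any fixed group of possibly different agents (Theorem IV.1). The answer is simplest when both hypotheses have the same time budget. Choose one committee to certify $H_0$ and one to certify $H_1$. Each can supply the sum of its members' divergences, provided that some agent belongs to neither committee or that the committees share at most one member. No protocol does better. With unequal time budgets, exactly one further family of rules is needed, and it uses silence as evidence.

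Second, we find the exact region for identical agents using identical policies, which is the setting of [1] (Theorem IV.7). With equal time budgets, it is attained by quorum votes of sequential probability ratio tests (SPRTs).

Third, for identical agents and equal requirements under the two hypotheses, we prove that the optimal exponents hold uniformly in $N$ (Theorem V.1). Suppose that both divergences equal $I$ and that $N\ge2$. With expected time at most $n$ under each hypothesis, the best achievable value of $\log(1/\text{error})$ is asymptotic to

$$
nNI\ \ \text{(centralized)},\qquad n(N-1)I\ \ \text{(one-shot)},\qquad n\lceil N/2\rceil I\ \ \text{(one-shot, identical policies)}.
$$

Thus the analogue of Tsitsiklis' theorem fails for sequential aggregation, here by a factor approaching two.

### D. Organization

Section II defines the model. Section III analyzes three aggregation rules, and Section IV proves the matching converses. Section V treats growing groups, Section VI gives examples, and Section VII concludes. Standard facts are collected in the Appendix.

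## II. Model of one-shot aggregation and problem statement

### A. Sequential decision makers

Let $\mathcal N=\{1,\dots,N\}$ index the sequential decision makers (SDMs). We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under $H_j$, $j\in\{0,1\}$. Inequalities between vectors are componentwise.

**Assumption II.1.** Under $H_j$, the observations $x_i(t)$, $i\in\mathcal N$, $t\ge1$, are independent, and $x_i(t)$ has density $f^i_j$. The two laws of each SDM are mutually absolutely continuous, and
$$0<I^i_j:=D(f^i_j\,\|\,f^i_{1-j})<\infty .$$

This assumption holds throughout. For $C\subseteq\mathcal N$, put $I_j(C)=\sum_{i\in C}I^i_j$. The SDMs are *identical* if their laws do not depend on $i$, in which case we drop this index.

Let $\lambda_i=\log(f^i_1/f^i_0)$ and $\Lambda_i(t)=\sum_{u\le t}\lambda_i(x_i(u))$. The SPRT with thresholds $\eta_0,\eta_1>0$ stops when $\Lambda_i\le-\eta_0$ or $\Lambda_i\ge\eta_1$, and votes $0$ or $1$ respectively.

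For $s\in[0,1]$, define
$$\psi_i(s)=\log\mathbb E_0e^{s\lambda_i},\qquad f^i_s=e^{s\lambda_i-\psi_i(s)}f^i_0,$$
and
$$
h^i(s)=\big(h^i_0(s),h^i_1(s)\big),\qquad h^i_j(s)=D(f^i_s\,\|\,f^i_{1-j}).
$$
Thus $h^i_j(s)$ is the evidence per sample against $H_{1-j}$ when the data follow $f^i_s$. By Lemma A.1, $h^i$ is a continuous curve from $(I^i_0,0)$ to $(0,I^i_1)$, strictly monotone in each coordinate.

For $s\in[0,1]^N$, let $\mathbb Q_s$ be the law under which SDM $i$ samples independently from $f^i_{s_i}$. We use a scalar subscript for events involving a single SDM.

### B. One-shot protocols

SDM $i$ has a private random seed $\xi_i$, and the fusion center has a seed $\xi_0$. The seeds are independent of one another and of the data, and have the same laws under all the measures above. Let $\mathcal F^i_t=\sigma(\xi_i,x_i(1),\dots,x_i(t))$.

A *policy* for SDM $i$ is an $(\mathcal F^i_t)$-stopping time $\tau_i\le\infty$ together with an $\mathcal F^i_{\tau_i}$-measurable message $d_i$. The message may take values in any measurable space. At time $t$ the center knows
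$$
Y_i(t)=\begin{cases}(\tau_i,d_i),&\tau_i\le t,\\ \text{“silent”},&\tau_i>t.\end{cases}
$$
A *fusion rule* is a stopping time $T$ of the filtration $\sigma(\xi_0,Y_1(t),\dots,Y_N(t))$, together with a decision $\delta\in\{0,1\}$ measurable at time $T$. The event $\{\delta=j\}$ is understood to include $T<\infty$.

A *protocol* consists of $N$ policies and a fusion rule. It is *homogeneous* if the SDMs are identical and use the same policy, with identically distributed seeds. As in [1], all sampling ends at time $T$, and the time charged is $T$.

**Lemma II.2 (What the center can know).**

(i) Let $m\in\mathbb N$ and $A\subseteq\mathcal N$. The event that $T\le m$, $\delta=j$, and the set of SDMs silent at time $m$ is $A$ has the form
$$B'\cap\bigcap_{i\in A}\{\tau_i>m\},$$
where $B'$ is determined by $\xi_0$ and $\mathcal F^i_m$, $i\notin A$.

(ii) Let $K=\{\tau_i\le k_i\text{ for all }i\}$, where the $k_i$ are integers. Then $K\cap\{\delta=j\}$ is determined by $\xi_0$ and $\mathcal F^i_{k_i}$, $i\in\mathcal N$. If $\mathbb E_0T<\infty$, then $\mathbb Q_s[K\cap\{T=\infty\}]=0$ for every $s$.

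*Proof.* For (i), the indicator of $\{T\le m,\delta=j\}$ is a function of $\xi_0,Y_1(m),\dots,Y_N(m)$. Substitute "silent" for the arguments indexed by $A$, and impose $\tau_i\le m$ for $i\notin A$.

For (ii), on $K$ we have $Y_i(t)=Y_i(\min\{t,k_i\})$ for all $t$. Hence both $K\cap\{\delta=j\}$ and $K\cap\{T=\infty\}$ belong to the stated $\sigma$-field. On that $\sigma$-field, $\mathbb Q_s$ and $\mathbb P_0$ are equivalent. ∎

### C. Problem formulation

**Definition II.3.** Exponents $e=(e_0,e_1)\in(0,\infty)^2$ are *achievable with times* $(t_0,t_1)\in(0,\infty)^2$ if some sequence of protocols, indexed by $n$, satisfies
$$
\limsup_{n\to\infty}\frac{\mathbb E_jT}{n}\le t_j,\qquad
\liminf_{n\to\infty}-\frac1n\log\mathbb P_{1-j}[\delta=j]\ge e_j,\qquad j=0,1. \tag{1}
$$

For given times, the achievable exponents form a closed subset of $(0,\infty)^2$, by a diagonal argument. For a centralized test, the corresponding condition is $e_j\le t_jI_j(\mathcal N)$, $j=0,1$ [15].

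**Problem II.4.** Determine the achievable exponents and times, both for arbitrary protocols and for homogeneous protocols.

After relabeling the hypotheses, we assume from now on that $t_1\le t_0$.

## III. Analysis of three aggregation rules

In each rule of this section, an SDM sends at most one bit.

### A. The committee rule

Call a pair $(C_0,C_1)$ of subsets of $\mathcal N$ *admissible* if
$$C_0\cup C_1\ne\mathcal N\qquad\text{or}\qquad|C_0\cap C_1|\le1 .$$

**Proposition III.1 (Committee rule).** If $(C_0,C_1)$ is admissible and $0<e_j\le t_jI_j(C_j)$ for $j=0,1$, then $e$ is achievable.

*Proof.* SDM $i$ runs the SPRT with thresholds
$$\eta^i_j=\begin{cases}nt_jI^i_j,&i\in C_j,\\ ne_j,&i\notin C_j.\end{cases}$$
The center announces $H_j$ as soon as all members of $C_j$ have voted $j$, or some nonmember of $C_j$ has voted $j$. Ties are broken arbitrarily. By independence and Lemma A.3,
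$$\mathbb P_{1-j}[\delta=j]\le \exp(-nt_jI_j(C_j))+N\exp(-ne_j).$$

We check that the center has stopped once everyone has voted. This is clear if $i\notin C_{d_i}$ for some $i$. Otherwise $C_0\cup C_1=\mathcal N$, so the committees share at most one member. Every member of $C_j\setminus C_{1-j}$ has then voted $j$, and therefore one committee is unanimous for its own hypothesis.

Under $H_j$, let $G$ be the event that all members of $C_j$ vote $j$, so that $\mathbb P_j[G]\to1$. Let $\nu_i\ge\tau_i$ be the first time that $(2j-1)\Lambda_i\ge\eta^i_j$. Then
$$T\le\max_{i\in C_j}\nu_i+\mathbf 1_{G^c}\sum_{i\in\mathcal N}\nu_i .$$
By Lemma A.3, each $\nu_i/n$ converges in $L^1$ to a constant, which equals $t_j$ when $i\in C_j$. Hence $\limsup\mathbb E_jT/n\le t_j$. ∎

The main example is $C_0=C_1=\mathcal N\setminus\{i\}$. The committee is almost always unanimous. SDM $i$ acts as a slow and accurate arbiter for the rare disagreements.

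### B. The quorum rule

Let $q_0+q_1=N+1$ with $1\le q_0\le N$. The *quorum rule* announces $H_j$ once it has received $q_j$ votes for $j$. When all SDMs have voted, exactly one quorum is met. For odd $N$ and $q_0=q_1$, this is the majority rule of [1].

**Proposition III.2 (Quorum rule).** For identical SDMs, the exponents $e_j=q_jt_jI_j$ are achievable by homogeneous protocols.

*Proof.* Every SDM runs the SPRT with $\eta_j=nt_jI_j$. Then $\mathbb P_{1-j}[\delta=j]\le2^N\exp(-q_j\eta_j)$ and $T\le\max_i\tau_i$. Lemma A.3 gives the time bound. ∎

### C. The silence rule

For $C\subseteq\mathcal N$, define the curves
$$
\gamma^i_C(s)=\begin{cases}\big(t_0h^i_0(s),\ \min\{t_1I^i_1,\ t_0h^i_1(s)\}\big),&i\in C,\\[2pt] t_0h^i(s),&i\notin C.\end{cases}\tag{2}
$$

**Proposition III.3 (Silence rule).** Positive exponents $e$ are achievable if, for some $C\subseteq\mathcal N$ and $s\in[0,1]^N$,
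$$e_1\le t_1I_1(C)\qquad\text{and}\qquad e\le\sum_{i\in\mathcal N}\gamma^i_C(s_i).\tag{3}$$
If the SDMs are identical, $C=\mathcal N$, and the $s_i$ are equal, then homogeneous protocols suffice.

*Proof.* By continuity and closedness, we may assume that every $s_i>0$. Fix $0<\varepsilon<\min_iI^i_1$. Put $k_1=\lceil t_1n\rceil$ and $k_0=\lceil t_0n\rceil+1$, so that $k_1<k_0$. The protocol has three stages.

1. At time $k_1$, each $i\in C$ reports if $\Lambda_i(k_1)\ge k_1(I^i_1-\varepsilon)$. If all members of $C$ report, the center announces $H_1$.
2. At time $k_0$, each SDM that is still silent reports if $\Lambda_i(k_0)\ge k_0\psi_i'(s_i)$. The center announces $H_1$ if all $N$ SDMs have now reported, and $H_0$ if none has.
3. After time $k_0$, each silent SDM runs an SPRT on fresh data with thresholds $\eta_j=ne_j$. If the center has not stopped, it adopts the first vote it receives, breaking ties arbitrarily.

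Markov's inequality, applied to exponentials of $\Lambda_i$, and the identities (9) give
$$
\begin{aligned}
\mathbb P_0[\Lambda_i(k_1)\ge k_1(I^i_1-\varepsilon)]&\le \exp(-k_1(I^i_1-\varepsilon)),\\
\mathbb P_0[\Lambda_i(k_0)\ge k_0\psi_i'(s_i)]&\le \exp(-k_0h^i_1(s_i)),\\
\mathbb P_1[\Lambda_i(k_0)< k_0\psi_i'(s_i)]&\le \exp(-k_0h^i_0(s_i)).
\end{aligned}
$$
Denote the right-hand sides by $a_i$, $b_i$ and $c_i$. By independence,
$$
\begin{aligned}
\mathbb P_0[\delta=1]&\le\prod_{i\in C}a_i+\prod_{i\in C}(a_i+b_i)\prod_{i\notin C}b_i+N\exp(-ne_1),\\
\mathbb P_1[\delta=0]&\le\prod_{i\in\mathcal N}c_i+N\exp(-ne_0).
\end{aligned}
$$
By (3), the exponents are at least $(e_0,e_1-Nt_1\varepsilon)$.

Under $H_1$, the center stops at time $k_1$ with probability tending to one, by the law of large numbers. Under $H_0$, it stops at time $k_0$ with probability tending to one, because $a_i,b_i\to0$. Conditionally on the data up to time $k_0$, the expectation of $T$ is bounded by a constant times $n$. Hence $\mathbb E_jT\le k_j+o(n)$. Now let $\varepsilon\to0$. ∎

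## IV. The optimal tradeoff between accuracy and decision time

### A. Arbitrary protocols

**Theorem IV.1 (Achievable region).** Under Assumption II.1, with $N$ fixed and $t_1\le t_0$, positive exponents $e$ are achievable if and only if at least one of the following holds:

(a) there is an admissible pair $(C_0,C_1)$ with $e_j\le t_jI_j(C_j)$ for $j=0,1$;

(b) there are $C\subseteq\mathcal N$ and $s\in[0,1]^N$ satisfying (3).

If $t_0=t_1$, then (b) implies (a). The necessity statement remains true if (1) holds only along a subsequence.

Sufficiency was proved in Section III. For necessity, we first bound the evidence that the center holds when it stops on time. We then show that an SDM with informative silence must speak on a whole interval of tilted laws, and that the center is forced to decide once everyone has spoken. A connectedness argument combines these facts.

Fix protocols satisfying (1) along a subsequence. For given times, conditions (a) and (b) are closed in $e$, and they are invariant under a common scaling of $e$ and $(t_0,t_1)$. We may therefore enlarge both times by a factor $1+\varepsilon$ and let $\varepsilon\to0$ at the end. So assume that $\limsup\mathbb E_jT/n<t_j$.

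Put $m_j=\lfloor t_jn\rfloor$. By Markov's inequality, and because the errors vanish, $\mathbb P_j[T\le m_j,\delta=j]$ is bounded away from zero for large $n$. Pass to a further subsequence along which there are fixed sets $A_0,A_1\subseteq\mathcal N$ and a constant $c>0$ with
$$
\mathbb P_j\big[T\le m_j,\ \delta=j,\ \{i:\tau_i>m_j\}=A_j\big]\ge c,\qquad j=0,1,\tag{4}
$$
and along which the limits
$$\sigma^i_j=\lim-\frac1n\log\mathbb P_{1-j}[\tau_i>m_j]\in[0,\infty]$$
exist. The limits in the next three lemmas are taken along this subsequence. The number $\sigma^i_j$ measures the evidence for $H_j$ carried by the silence of SDM $i$. Define
$$w^i_j=\begin{cases}\sigma^i_j,&i\in A_j,\\ t_jI^i_j,&i\notin A_j.\end{cases}$$

**Lemma IV.2 (Evidence at a timely decision).** We have $w^i_j\le t_jI^i_j$ and $e_j\le\sum_iw^i_j$. Moreover, $\sigma^i_1=0$ for every $i\in A_0$.

*Proof.* If $i\in A_j$, then $\mathbb P_j[\tau_i>m_j]\ge c$. Lemma A.2 with $s=j$ gives $\sigma^i_j\le t_jI^i_j$.

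Factor the event in (4) as in Lemma II.2(i). Then $\mathbb P_j[B']\ge c$ and, by independence,
$$\mathbb P_{1-j}[\delta=j]\ge\mathbb P_{1-j}[B']\prod_{i\in A_j}\mathbb P_{1-j}[\tau_i>m_j].$$
By Lemma A.2, the first factor is at least $\exp(-nt_jI_j(\mathcal N\setminus A_j)-o(n))$. This proves the bound on $e_j$.

Finally, if $i\in A_0$, then $\mathbb P_0[\tau_i>m_1]\ge\mathbb P_0[\tau_i>m_0]\ge c$, so $\sigma^i_1=0$. ∎

Let $Z_i$ be the closure of the set of $z\in\mathbb R^2$ such that, for some $l\in\{0,1\}$ and $s\in[0,1]$,
$$z\ge t_lh^i(s)\qquad\text{and}\qquad\liminf\mathbb Q_s[\tau_i\le m_l]>0 .$$
Informally, $z\in Z_i$ means that SDM $i$ may spend its message while holding evidence at most $z$. If $z\in Z_i$ and $z'\ge z$, then $z'\in Z_i$.

**Lemma IV.3 (Forced decisions).**

(i) If $i\notin A_j$, then $t_jh^i(j)\in Z_i$.

(ii) If $t_jh^i_j(s)<\sigma^i_j$, then $t_jh^i(s)\in Z_i$.

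(iii) If $z^i\in Z_i$ for every $i$, then $\sum_iz^i_0\ge e_0$ or $\sum_iz^i_1\ge e_1$.

*Proof.* Statement (i) follows from (4).

For (ii), suppose that $\mathbb Q_s[\tau_i>m_j]$ does not tend to zero. Lemma A.2, along a further subsequence, gives $\sigma^i_j\le t_jh^i_j(s)$, which is a contradiction. Hence $\mathbb Q_s[\tau_i\le m_j]\to1$.

The conclusion of (iii) is preserved under limits and under increasing the $z^i$. We may thus assume that $z^i=t_{l_i}h^i(s_i)$ with $\liminf\mathbb Q_{s_i}[\tau_i\le m_{l_i}]>0$. By independence, the event $K=\{\tau_i\le m_{l_i}\text{ for all }i\}$ has $\mathbb Q_s$-probability bounded away from zero.

By Lemma II.2(ii), the center decides $\mathbb Q_s$-almost surely on $K$. So, for some $j$, $\mathbb Q_s[K\cap\{\delta=j\}]$ is bounded away from zero along a further subsequence. This event depends only on the seeds and the first $m_{l_i}$ observations of each SDM $i$, however long the center waits. Lemma A.2 gives
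$$\mathbb P_{1-j}[\delta=j]\ge\exp\Big(-n\sum_iz^i_j-o(n)\Big),$$
and therefore $e_j\le\sum_iz^i_j$. ∎

Set $C=\mathcal N\setminus(A_0\cap A_1)$, and write $\gamma^i=(\gamma^i_0,\gamma^i_1)$ for the curve $\gamma^i_C$. Lemma IV.2 gives $w^i_1=0$ for $i\notin C$, so
$$e_1\le t_1I_1(C).\tag{5}$$
Call SDM $i$ *idle* if $i\in A_0\cap A_1$ and $\sigma^i_0=0$.

**Lemma IV.4 (Three kinds of SDM).** For every SDM $i$ that is not idle, there are $0\le\alpha_i\le\beta_i\le1$ and a set $S_i$ such that
$$\gamma^i_0(\alpha_i)\ge w^i_0,\qquad\gamma^i_1(\beta_i)\ge w^i_1,\qquad\gamma^i(S_i)\subseteq Z_i .$$
They have the following form:

1. if $i\notin A_0\cup A_1$, then $\alpha_i=0$, $\beta_i=1$ and $S_i=\{0,1\}$;
2. if $i\in A_0$, then $\beta_i=1$ and $S_i=[\alpha_i,1]$;
3. if $i\in A_1\setminus A_0$, then $\alpha_i=0$ and $S_i=[0,\beta_i]$.

*Proof.* We always have $\gamma^i(0)=t_0h^i(0)$ and $\gamma^i(1)\ge t_1h^i(1)$. In particular, $\gamma^i_0(0)\ge w^i_0$ and $\gamma^i_1(1)\ge w^i_1$. Case 1 now follows from Lemma IV.3(i).

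In case 2, define $\alpha_i$ by $t_0h^i_0(\alpha_i)=\sigma^i_0$. This is possible because $\sigma^i_0\le t_0I^i_0$, and it gives $\gamma^i_0(\alpha_i)=w^i_0$.

If $\sigma^i_0=0$, then $\alpha_i=1$, and $i\notin A_1$ because $i$ is not idle. Lemma IV.3(i) gives $\gamma^i(1)\in Z_i$.

If $\sigma^i_0>0$, then $\alpha_i<1$. Lemma IV.3(ii) and closedness give $t_0h^i(s)\in Z_i$ for all $s\in[\alpha_i,1]$. Wherever $\gamma^i(s)\ne t_0h^i(s)$, we have $i\in C$ and $\gamma^i(s)\ge t_1h^i(1)$. Since then $i\notin A_1$, Lemma IV.3(i) again gives $\gamma^i(s)\in Z_i$.

In case 3, define $\beta_i$ by $t_1h^i_1(\beta_i)=\sigma^i_1$. Since $\gamma^i(s)\ge t_1h^i(s)$ for all $s$, we get $\gamma^i_1(\beta_i)\ge w^i_1$. Lemma IV.3(i) gives $\gamma^i(0)\in Z_i$. If $\beta_i>0$, then Lemma IV.3(ii) and closedness give $t_1h^i(s)\in Z_i$ on $[0,\beta_i]$. Hence $\gamma^i(s)\in Z_i$ there as well. ∎

*Proof of Theorem IV.1.* If some SDM $i$ is idle, then $w^i_0=w^i_1=0$. Lemma IV.2 gives (a) with $C_0=C_1=\mathcal N\setminus\{i\}$.

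Suppose that no SDM is idle. Let $S=\prod_iS_i$ and
$$F_j=\Big\{s\in S:\ \sum_i\gamma^i_j(s_i)\ge e_j\Big\},\qquad j=0,1.$$
These sets are closed, and they cover $S$ by Lemmas IV.3(iii) and IV.4. By Lemmas IV.2 and IV.4, $\alpha=(\alpha_i)\in F_0$ and $\beta=(\beta_i)\in F_1$. If $F_0$ and $F_1$ have a common point, then that point and (5) give (b).

Otherwise, each connected component of $S$ lies in exactly one of $F_0$ and $F_1$. In both $\alpha$ and $\beta$, move the coordinates in $A_0$ to $1$ and those in $A_1\setminus A_0$ to $0$. Neither point leaves its component. We obtain $\alpha'\in F_0$ and $\beta'\in F_1$, both in $\{0,1\}^N$. They agree on $A_0\cup A_1$, and elsewhere they equal $0$ and $1$ respectively.

Pass from $\alpha'$ to $\beta'$ by changing one coordinate at a time. All the intermediate points lie in $S$. At some step we move from a point $s\in F_0$ to a point $s'\in F_1$, by changing a coordinate $p$ from $0$ to $1$. Put $C_0=\{i:s_i=0\}$. Then $e_0\le t_0I_0(C_0)$ and $C_0\cap A_0=\emptyset$. There are two possibilities.

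- If $C=\mathcal N$, put $C_1=\{i:s'_i=1\}$. Then $e_1\le t_1I_1(C_1)$ and $C_0\cap C_1=\{p\}$.
- If $C\ne\mathcal N$, put $C_1=C$ and use (5). The nonempty set $A_0\cap A_1$ is disjoint from $C_0\cup C_1$.

In both cases (a) holds. This proves necessity.

Finally, let $t_0=t_1=t$ and assume (b). With $\theta_i=h^i_1(s_i)/I^i_1$, Lemma A.1 gives
$$e_0\le t\sum_i(1-\theta_i)I^i_0,\qquad e_1\le t\sum_i\theta_iI^i_1.\tag{6}$$
If two of the $\theta_i$ lie in $(0,1)$, vary them so that the second sum stays fixed and the first does not decrease, until one of them reaches $0$ or $1$. Repeating this leaves at most one fractional coordinate. Then $C_0=\{i:\theta_i<1\}$ and $C_1=\{i:\theta_i>0\}$ satisfy (a). ∎

**Corollary IV.5 (Equal time budgets).** Let $t_0=t_1=t$.

(i) Suppose that $N\ge2$ and $I^i_0=I^i_1=I^i$ for all $i$. Then $(r,r)$, with $r>0$, is achievable if and only if
$$r\le t\Big(\sum_iI^i-\min_iI^i\Big).$$

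(ii) For identical SDMs, positive exponents $e$ are achievable if and only if $\big(e_0/(tI_0),\,e_1/(tI_1)\big)$ is dominated by one of
$$(N-1,N-1),\qquad(1,N),\qquad(N,1).$$

*Proof.* In an admissible pair, either both sets are proper subsets of $\mathcal N$, or one is $\mathcal N$ and the other has at most one element. Conversely, the pairs $(\mathcal N\setminus\{i\},\mathcal N\setminus\{i\})$, $(\{i\},\mathcal N)$ and $(\mathcal N,\{i\})$ are admissible. ∎

The theorem also solves the classical Bayesian problem to first order.

**Corollary IV.6 (Bayes risk).** Fix positive priors $\pi_0,\pi_1$. Let $R(c)$ be the infimum over protocols of $\sum_j\pi_j(c\,\mathbb E_jT+\mathbb P_j[\delta=1-j])$. Then
$$\lim_{c\to0}\frac{R(c)}{c\log(1/c)}=\inf\{\pi_0t_0+\pi_1t_1:\ (1,1)\text{ is achievable with times }(t_0,t_1)\},$$
where both orderings of $t_0,t_1$ are allowed.

*Proof.* For the upper bound, use an achieving sequence at index $n=\lceil(1+\varepsilon)\log(1/c)\rceil$. Its errors are $o(c)$.

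For the lower bound, put $n=\lceil\log(1/c)\rceil$. Nearly optimal protocols have risk $O(cn)$, so their exponents are at least $(1,1)$ and $\mathbb E_jT/n$ is bounded. If these ratios converge to $t_j$ along a subsequence, then Theorem IV.1 shows that $(1,1)$ is achievable with times $(t_0+\varepsilon,t_1+\varepsilon)$. Let $\varepsilon\to0$ in both bounds. ∎

### B. Homogeneous protocols

For identical SDMs, let $g(s)=\big(t_0h_0(s),\ \min\{t_1I_1,\ t_0h_1(s)\}\big)$.

**Theorem IV.7 (Homogeneous region).** For $N$ identical SDMs and $t_1\le t_0$, positive exponents $e$ are achievable by homogeneous protocols if and only if at least one of the following holds:

(a′) $e\le\big(q\,t_0I_0,\ (N+1-q)\,t_1I_1\big)$ for some $q\in\{1,\dots,N\}$;

(b′) $e\le Ng(s)$ for some $s\in[0,1]$.

If $t_0=t_1$, then (b′) implies (a′). Necessity again holds along subsequences.

*Proof.* Sufficiency follows from Propositions III.2 and III.3. For necessity we use the construction above. Now $\sigma^i_j=\sigma_j$ and $Z_i=Z$ do not depend on $i$.

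Suppose that neither $A_0$ nor $A_1$ equals $\mathcal N$. Then $(t_0I_0,0)$ and $(0,t_1I_1)$ belong to $Z$. By Lemma IV.3(iii), for each $k\in\{0,\dots,N\}$,
$$kt_0I_0\ge e_0\qquad\text{or}\qquad(N-k)t_1I_1\ge e_1 .$$
The first inequality fails at $k=0$ and must hold at $k=N$. Let $q$ be the least $k$ for which it holds. The second inequality at $k=q-1$ gives (a′).

If $A_0=\mathcal N$, then $e_0\le N\sigma_0$. By (5), there is an SDM in $C$, and we apply case 2 of Lemma IV.4 to it. If instead $A_1=\mathcal N\ne A_0$, then $e_1\le N\sigma_1$, and we apply case 3 to an SDM outside $A_0$. Since $e_j\le Nt_jI_j$ by Lemma IV.2, either case gives an interval $[\alpha,\beta]$ with
$$g([\alpha,\beta])\subseteq Z,\qquad Ng_0(\alpha)\ge e_0,\qquad Ng_1(\beta)\ge e_1 .$$
By Lemma IV.3(iii), the two nonempty closed sets $\{s\in[\alpha,\beta]:Ng_j(s)\ge e_j\}$ cover this interval. They must intersect, which gives (b′).

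If $t_0=t_1$, then (b′) gives (6) with all $\theta_i$ equal to some $\theta<1$. Condition (a′) holds with $q=\lceil N(1-\theta)\rceil$. ∎

**Remark IV.8 (Individual deadlines).** The gain from an arbiter relies on charging only the group's decision time. Suppose that the SDMs are identical and that each must also satisfy $\limsup\mathbb E_j\tau_i/n\le t_j$. After enlarging the times, Markov's inequality puts $t_jh(j)$ in every $Z_i$. The first case of the last proof then gives (a′), even if the policies differ. Under this additional constraint, quorum rules attain the whole region.

## V. Scalability analysis

We now let the group size vary arbitrarily with the time budget. For identical SDMs, define
$$L(N,n)=\sup\ \min_{j}\ \log\frac1{\mathbb P_{1-j}[\delta=j]},$$
where the supremum is over protocols with $\mathbb E_0T\le n$ and $\mathbb E_1T\le n$. Define $L_{\rm hom}(N,n)$ in the same way using homogeneous protocols. Let $I_{\min}$ and $I_{\max}$ be the smaller and the larger of $I_0,I_1$, and put
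$$
\begin{aligned}
\kappa(N)&=\max\big\{(N-1)I_{\min},\ \min\{NI_{\min},I_{\max}\}\big\},\\
\kappa_{\rm hom}(N)&=\max_{1\le q\le N}\min\{qI_0,\ (N+1-q)I_1\}.
\end{aligned}
$$

**Theorem V.1 (Uniformity in the group size).** For identical SDMs with fixed laws satisfying Assumption II.1,
$$
\lim_{n\to\infty}\sup_{N\ge1}\left|\frac{L(N,n)}{n\kappa(N)}-1\right|=0,\qquad
\lim_{n\to\infty}\sup_{N\ge1}\left|\frac{L_{\rm hom}(N,n)}{n\kappa_{\rm hom}(N)}-1\right|=0 .
$$

*Proof.* It suffices to consider sequences with $n\to\infty$ along which $N$ is constant or tends to infinity. For constant $N$, the upper bounds follow from the necessity parts of Corollary IV.5(ii) and Theorem IV.7. The lower bounds follow from their sufficiency parts with $t_0=t_1=1-\varepsilon$.

Let $N\to\infty$. Put $\theta=I_1/(I_0+I_1)$ and $J=\theta I_0=(1-\theta)I_1$. We must show that
$$\frac{L(N,n)}{nN}\to I_{\min},\qquad\frac{L_{\rm hom}(N,n)}{nN}\to J .$$

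*Lower bounds.* Fix $\varepsilon\in(0,1/2)$ and put $m=\lfloor(1-\varepsilon)n\rfloor$. Consider SPRTs with $\eta_j=(1-2\varepsilon)nI_j$. Under $H_j$, call an SDM *late* if it has not voted $j$ by time $m$. By Lemma A.3 this has probability $p_n\to0$. By Chebyshev's inequality, for fixed $b>0$,
$$\mathbb P_j[\text{at least }bN\text{ of }N-1\text{ given SDMs are late}]=O(p_n/N)=o(1/N).\tag{7}$$

For $L$, let SDMs $1,\dots,N-1$ use this test, and let SDM $N$ use an SPRT with both thresholds equal to $nNI_{\max}$. At time $m$, the center announces $H_j$ if at least $(1-\varepsilon)(N-1)$ of the first $N-1$ SDMs have voted $j$. Otherwise it adopts the vote of SDM $N$. By (7) and independence, for large $n$,
$$\mathbb E_jT\le m+o(1/N)\,O(nN)\le n .$$
Also,
$$\mathbb P_{1-j}[\delta=j]\le2^N\exp(-(1-\varepsilon)(N-1)\eta_j)+\exp(-nNI_{\max}).$$

For $L_{\rm hom}$, let every SDM use the thresholds $\eta_j$, and apply the quorum rule with $q_0=\lceil\theta N\rceil$. Under $H_j$, the event $T>m$ requires at least $q_{1-j}$ late SDMs. Therefore
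$$T\le m+\sum_i\tau_i\,\mathbf 1\{\text{at least }q_{1-j}-1\text{ SDMs other than }i\text{ are late}\}.$$
By (7) and independence, $\mathbb E_jT\le m+N\,O(n)\,o(1/N)\le n$ for large $n$. The errors are at most $2^N\exp(-q_j\eta_j)$, and $q_jI_j/N\to J$. Letting $\varepsilon\to0$ proves both lower bounds.

*Upper bound for $L$.* Take protocols with $\mathbb E_jT\le n$ and both errors at most $\exp(-nNr)$, where $r>0$, along a subsequence. Now put $m=\lfloor(1+\varepsilon)n\rfloor$. By Markov's inequality, $\mathbb P_j[T\le m,\delta=j]$ is bounded away from zero. This event depends on the seeds and on $Nm$ i.i.d. observations. Applying Lemma A.2 to them as a single stream gives $r\le(1+\varepsilon)I_j$ for both $j$. Let $\varepsilon\to0$.

*Upper bound for $L_{\rm hom}$.* Suppose in addition that these protocols are homogeneous, and write $\tau$ for the stopping time of one SDM. We show that $r\le(1+\varepsilon)J$.

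We first need a version of Lemma IV.3(iii) for growing groups. If $\mathbb Q_{s'}[\tau\le m]$ and $\mathbb Q_{s''}[\tau\le m]$ are bounded away from zero, we claim that
$$r\le(1+\varepsilon)\max_j\big(\theta h_j(s')+(1-\theta)h_j(s'')\big).\tag{8}$$
Set $s_i=s'$ for $\lfloor\theta N\rfloor$ SDMs and $s_i=s''$ for the others, and fix $\zeta>0$. Let $B_i$ be the event that $\tau_i\le m$ and, for both $j$,
$$\sum_{t\le m}\log\frac{f_{s_i}}{f_{1-j}}(x_i(t))\le m\,(h_j(s_i)+\zeta).$$
By the law of large numbers, $\mathbb Q_s[B_i]\ge c$ for all $i$ and all large $n$, with a constant $c>0$. By Lemma II.2(ii), for some $j$ the event $\{\delta=j\}\cap\bigcap_iB_i$ has $\mathbb Q_s$-probability at least $c^N/2$. It depends only on the seeds and the data up to time $m$, so
$$\mathbb P_{1-j}[\delta=j]\ge\tfrac12c^N\exp\Big(-m\sum_i(h_j(s_i)+\zeta)\Big).$$
Since $c^N=\exp(-o(nN))$ and $\zeta$ is arbitrary, (8) follows.

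Pass to a subsequence on which $\mathbb P_0[\tau\le m]$ and $\mathbb P_1[\tau\le m]$ converge. If both limits are positive, then (8) with $s'=0$ and $s''=1$ gives $r\le(1+\varepsilon)J$.

Otherwise we may assume by symmetry that $\mathbb P_0[\tau\le m]\to0$. We may also assume that
$$\sigma=\lim-\frac1m\log\mathbb P_1[\tau>m]\in[0,\infty]$$
exists.

*Case $\sigma>J$.* Choose $s^*$ with $h_0(s^*)=h_1(s^*)$. By Lemma A.1 this common value is at most $J$, and hence is less than $\sigma$. As in Lemma IV.3(ii), it follows that $\mathbb Q_{s^*}[\tau\le m]\to1$. Now (8) with $s'=s''=s^*$ gives $r\le(1+\varepsilon)J$.

*Case $\sigma\le J$.* Under $H_0$, $\Lambda_i(m)/m$ converges in $L^1$ and $\mathbb P_0[\tau_i\le m]\to0$. Hence
$$\mathbb E_0\sum_i|\Lambda_i(m)|\,\mathbf 1\{\tau_i\le m\}=o(Nm).$$
Fix $\zeta>0$. For $A\subseteq\mathcal N$, let $B_A$ be the event that $T\le m$, $\delta=0$, the silent set at time $m$ is $A$, and $\sum_{i\notin A}|\Lambda_i(m)|\le\zeta Nm$. These events are disjoint. By Markov's inequality, $\sum_A\mathbb P_0[B_A]$ is bounded away from zero.

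By Lemma II.2(i), $B_A=B_A'\cap\bigcap_{i\in A}\{\tau_i>m\}$, where $B'_A$ is determined by $\xi_0$ and $\mathcal F^i_m$, $i\notin A$, and includes the bound on their log-likelihood ratios. Therefore
$$
\mathbb P_1[B_A]=\mathbb P_1[\tau>m]^{|A|}\,\mathbb P_1[B'_A]\ \ge\ \mathbb P_1[\tau>m]^N\exp(-\zeta Nm)\,\mathbb P_0[B_A].
$$
Summing over $A$ gives $r\le(1+\varepsilon)(\sigma+\zeta)$. Letting $\zeta\to0$ gives $r\le(1+\varepsilon)J$ in this case too.

Since $\varepsilon$ is arbitrary, the proof is complete. ∎

**Remark V.2 (The cost of identical policies).** As $N\to\infty$,
$$\frac{\kappa(N)}{\kappa_{\rm hom}(N)}\to1+\frac{I_{\min}}{I_{\max}}>1 .$$
Because Theorem V.1 is uniform, the gap persists when $n$ is fixed and sufficiently large and only $N$ grows. This is the regime in which identical rules are optimal for fixed-sample detection [11]. Private randomization is allowed in our model, so it does not close the gap.

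## VI. Examples

Consider identical SDMs with Gaussian observations of mean $0$ or $1$ and variance $v$, as in the numerical study of [1]. Then $I_0=I_1=I=1/(2v)$ and $h(s)=(I(1-s)^2,\,Is^2)$. We take $e_0=e_1=NI$, so that the centralized times are $(1,1)$.

**Example VI.1 (Equal time budgets).** The least achievable common time is given in the table. It is the same for every pair of laws with $I_0=I_1$.

| $N$ | 2 | 3 | 5 | 9 | 35 |
|---|---|---|---|---|---|
| Homogeneous protocols: $N/\lceil N/2\rceil$ | 2 | 1.5 | 1.667 | 1.8 | 1.944 |
| All protocols: $N/(N-1)$ | 2 | 1.5 | 1.25 | 1.125 | 1.029 |

To first order, two SDMs are no faster than one. For three SDMs, the majority rule is optimal among all protocols. For every odd $N$, it is optimal among homogeneous protocols, which agrees with the high-accuracy computations in [1]. For $N\ge4$, a unanimous committee with an arbiter is strictly faster than every homogeneous protocol.

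**Example VI.2 (Unequal time budgets).** By Theorem IV.7 and its mirror image, the times achievable by homogeneous protocols are exactly those that dominate one of
$$\Big(\frac Nq,\ \frac N{N+1-q}\Big),\ \ 1\le q\le N,\qquad(4,1),\qquad(1,4).$$
The last two points come from the silence rule with $s=1/2$.

Suppose that centralized speed is required under $H_1$, so that $t_1=1$. Condition (a) then forces $C_1=\mathcal N$ and $|C_0|=1$, and hence $t_0\ge N$. The silence rule achieves $t_0=4$ for every $N$. Thus condition (b) cannot be removed from Theorem IV.1.

## VII. Conclusion

We determined the first-order limits of one-shot sequential aggregation for two simple hypotheses and independent i.i.d. streams, with and without the requirement of identical policies. The loss against a centralized test arises because the center must still decide when every message has been spent and the messages conflict. In the symmetric case, a group that can assign roles pays for this with one member, while a homogeneous group pays with about half of its members. We have not treated lower-order terms, more than two hypotheses, or dependent observations.

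## Appendix

### A. Tilted distributions

**Lemma A.1.** For each SDM, $h_0$ and $h_1$ are continuous on $[0,1]$. The function $h_0$ decreases strictly from $I_0$ to $0$, and $h_1$ increases strictly from $0$ to $I_1$. Moreover,
$$\frac{h_0(s)}{I_0}+\frac{h_1(s)}{I_1}\le1 .$$

*Proof.* Finiteness of the two divergences makes $\lambda$ integrable under both hypotheses. Since $|\lambda|e^{s\lambda}\le|\lambda|(1+e^\lambda)$, it is integrable under every $f_s$. By dominated convergence, $\psi$ is continuously differentiable on $[0,1]$, with $\psi(0)=\psi(1)=0$, $\psi'(0)=-I_0$ and $\psi'(1)=I_1$. On $(0,1)$ it is smooth, and $\psi''>0$ because $\lambda$ is not constant.

Direct computation gives
$$h_1=s\psi'-\psi,\qquad h_0=-(1-s)\psi'-\psi.\tag{9}$$
Hence $h_1'=s\psi''>0$ and $h_0'=-(1-s)\psi''<0$ on $(0,1)$.

Convexity gives $-\psi(s)\le\min\{sI_0,(1-s)I_1\}$. Thus, for $0<s<1$,
$$\frac{h_0}{I_0}+\frac{h_1}{I_1}\le\frac{sh_0+(1-s)h_1}{\min\{sI_0,(1-s)I_1\}}=\frac{-\psi(s)}{\min\{sI_0,(1-s)I_1\}}\le1 .$$
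The endpoints are immediate. ∎

**Lemma A.2 (Change of measure).** Fix $s\in[0,1]^N$ and $r_1,\dots,r_N\ge0$. Let $B_n$ be determined by the seeds and the first $\lfloor r_in\rfloor$ observations of each SDM $i$. If $\mathbb Q_s[B_n]$ is bounded away from zero along a sequence $n\to\infty$, then along that sequence, for $j=0,1$,
$$\mathbb P_{1-j}[B_n]\ge\exp\Big(-n\sum_ir_ih^i_j(s_i)-o(n)\Big).$$

*Proof.* Let $\ell_n$ be the log-likelihood ratio of $\mathbb Q_s$ to $\mathbb P_{1-j}$ for these observations. Under $\mathbb Q_s$, $\ell_n/n$ converges in probability to $a=\sum_ir_ih^i_j(s_i)$. For every $\zeta>0$,
$$\mathbb P_{1-j}[B_n]\ge \exp(-n(a+\zeta))\,\mathbb Q_s\big[B_n\cap\{\ell_n\le n(a+\zeta)\}\big],$$
and the last probability is bounded away from zero for large $n$. ∎

### B. The SPRT

**Lemma A.3.** Under Assumption II.1, an SPRT votes $j$ with $\mathbb P_{1-j}$-probability at most $\exp(-\eta_j)$. Let $\nu(\eta)=\inf\{t:(2j-1)\Lambda_i(t)\ge\eta\}$. Then, under $\mathbb P_j$, $\nu(\eta)/\eta\to1/I^i_j$ almost surely and in $L^1$ as $\eta\to\infty$.

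The first statement is Wald's inequality [15]. The second is the first-passage theorem for a random walk whose i.i.d. increments have a finite positive mean [16, Chapter 3].

## References

[1] S. H. Dandach, R. Carli and F. Bullo, "Accuracy and decision time for sequential decision aggregation," arXiv:1004.0356, 2010.

[2] D. Teneketzis and Y.-C. Ho, "The decentralized Wald problem," *Information and Computation*, vol. 73, 1987.

[3] V. V. Veeravalli, T. Başar and H. V. Poor, "Decentralized sequential detection with sensors performing sequential tests," *Mathematics of Control, Signals, and Systems*, vol. 7, 1994.

[4] A. Nayyar and D. Teneketzis, "A sequential problem in decentralized detection with communication," arXiv:0910.5264, 2009.

[5] A. Nayyar and D. Teneketzis, "Signaling in sensor networks for sequential detection," arXiv:1403.3126, 2014.

[6] Y. Mei, "Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks," *IEEE Transactions on Information Theory*, vol. 54, 2008.

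[7] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[8] Z. Li, Y. Mo and F. Hao, "Game theoretical approach to sequential hypothesis test with Byzantine sensors," arXiv:1909.02909, 2019.

[9] O. Hadjiliadis, H. Zhang and H. V. Poor, "One shot schemes for decentralized quickest change detection," arXiv:0808.0291, 2008.

[10] A. G. Tartakovsky, X. R. Li and G. Yaralov, "Sequential detection of targets in multichannel systems," *IEEE Transactions on Information Theory*, vol. 49, 2003.

[11] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Mathematics of Control, Signals, and Systems*, vol. 1, 1988.

[12] B. Karamched, M. Stickler, W. Ott, B. Lindner, Z. P. Kilpatrick and K. Josić, "Heterogeneity improves speed and accuracy in social networks," *Physical Review Letters*, vol. 125, 2020; arXiv:2007.05629.

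[13] A. Lalitha and T. Javidi, "On error exponents of almost-fixed-length channel codes and hypothesis tests," preprint, 2020.

[14] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Transactions on Information Theory*, vol. 20, 1974.

[15] A. Wald, *Sequential Analysis*, Wiley, 1947.

[16] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*, 2nd ed., Springer, 2009.
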